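# Convergence of Relaxed Multisplitting Methods for H-Matrices beyond the Bound 2/(1+ρ)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an H-matrix, and let $\rho<1$ be the spectral radius of the absolute value of its Jacobi matrix. For splittings compatible with the comparison matrix of $A$, Frommer and Mayer proved that relaxed multisplitting methods converge for parameters in $(0,2/(1+\rho))$. Under the same assumptions we study an iteration with an inner parameter $\gamma$ and an outer parameter $\omega$ which contains their methods. For positive $\gamma$ below an explicit number $\gamma_0(\rho)>2/(1+\rho)$ we find the best bound on $\omega$ in terms of $\rho$ and $\gamma$. The restriction on $\gamma$ is asymptotically sharp as $\rho\to1$. It follows that the symmetric multisplitting method converges on the whole Neumaier–Varga interval if $\rho\le2/5$ or $\rho\ge0.5437$. This conclusion is false for $\rho=1/2$.

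## 1. INTRODUCTION

In a multisplitting method for $Ax=b$, as introduced by O'Leary and White [10], several processors work with different splittings of $A$, and their results are averaged. Let $A=D-B$ be an H-matrix with diagonal part $D$, and let $\rho=\rho(|D|^{-1}|B|)$. Frommer and Mayer [4, Theorems 4.1 and 4.2] proved that, for compatible splittings, relaxation of Jacobi or Gauss–Seidel type converges if the parameter lies in $(0,2/(1+\rho))$. They stated the same interval for the symmetric (SSOR) variant, in analogy with a theorem of Alefeld and Varga [1].

Wang [12] extended this to the multisplitting form of the AOR method [6], with $0\le\gamma\le\omega$ and $0<\omega<2/(1+\rho)$. Nonstationary, asynchronous, symmetric and block variants followed; see, for example, [5, 2, 14, 13]. The general H-matrix results of this kind known to us retain a bound of the form $2/(1+\rho)$.

More is known for a single splitting. Neumaier and Varga [9] showed that SSOR converges for all parameters in $(0,\hat\alpha(\rho))$, where

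$$
\hat\alpha(\rho)=2\quad(\rho\le\tfrac12),\qquad \hat\alpha(\rho)=\frac{2}{1+\sqrt{2\rho-1}}\quad(\tfrac12<\rho<1),
$$

and that this bound is sharp (see also [7]). Their result does not cover multisplittings, where different processors may compute different values for the same component.

We keep the assumptions of [4] and prove that a two-parameter iteration containing all three methods of that paper converges if

$$
0<\gamma<\gamma_0(\rho),\qquad 0<\omega<\omega_0(\rho,\gamma):=\min\left\{\frac2{1+\rho},\ \frac{2(1-\gamma\rho)}{1-\rho}\right\}. \tag{1}
$$

Here $\gamma_0(0)=\infty$ and

$$
\gamma_0(\rho)=\begin{cases}(1+\rho)/(2\rho),&0<\rho\le1/3,\\ 2,&1/3\le\rho\le2/5,\\ (2+\rho)/(3\rho),&2/5\le\rho\le1/2,\\ (1+\rho^2)/(\rho+\rho^2),&1/2\le\rho<1.\end{cases}
$$

This function is continuous and nonincreasing, and $2/(1+\rho)<\gamma_0(\rho)<1/\rho$ for $0<\rho<1$. We show that $\omega_0$ cannot be increased, and that $\gamma_0-1$ is optimal up to a factor tending to $1$ as $\rho\to1$.

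For the symmetric method we obtain a larger interval than in [4] for every $\rho\in(0,1)$. It is the optimal interval $(0,\hat\alpha(\rho))$ unless $2/5<\rho<\rho_*=0.5436\ldots$. Some exception of this kind is unavoidable. In the exceptional range we give a necessary and sufficient criterion, but no closed formula for the optimal bound.

Section 2 describes the methods. Section 3 reduces their worst-case spectrum to a recursion for convex sets in the plane and analyzes this recursion. The theorems are proved in Section 4.

## 2. MULTISPLITTINGS WITH TWO RELAXATION PARAMETERS

Absolute values of matrices and inequalities between them are understood entrywise. Let $A=D-B\in\mathbb C^{n\times n}$ with $D=\operatorname{diag}(A)$ nonsingular, and put $J=|D|^{-1}|B|$ and $\rho=\rho(J)$. We use three standard facts [3]:

- $A$ is an H-matrix if and only if $\rho<1$.
- $|X|\le Y$ implies $\rho(X)\le\rho(Y)$.
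- $I-Y$ is a nonsingular M-matrix if $Y\ge0$ and $\rho(Y)<1$.

**DEFINITION 2.1.** A *compatible multisplitting* of $A$ consists of matrices $L_k,U_k,W_k,E_k$, $k=1,\dots,K$, such that the $E_k$ are nonnegative and diagonal, $\sum_kE_k=I$, and

$$
B=L_k+U_k+W_k,\qquad |B|=|L_k|+|U_k|+|W_k|. \tag{2}
$$

For $\gamma,\omega>0$ the associated iteration is

$$
x^{m+1}=x^m+\omega\sum_{k=1}^KE_k(D-\gamma U_k)^{-1}D(D-\gamma L_k)^{-1}(b-Ax^m). \tag{3}
$$

No triangular form is required, since the inverses exist whenever $\gamma\rho<1$. The iteration matrix is

$$
H=(1-\omega)I+\omega T,\qquad T=I-\sum_{k=1}^KE_k(D-\gamma U_k)^{-1}D(D-\gamma L_k)^{-1}A .
$$

We say that (3) *converges* if $\rho(H)<1$ and *diverges* if $\rho(H)>1$.

Condition (2) is the hypothesis on the splittings made in [4]. For $U_k=0$ and $\gamma=1$, (3) is the method of [4, Theorem 4.1] with $M_k=D-L_k$. For $U_k=0$ and strictly lower triangular $L_k$ it is the multisplitting AOR method, and the further choice $\gamma=\omega$ gives the method of [4, Theorem 4.2].

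The symmetric method of [4], with parameter $\alpha$, is

$$
\begin{aligned}
(D-\alpha L_k)z^k&=[(1-\alpha)D+\alpha U_k+\alpha W_k]x^m+\alpha b,\\
(D-\alpha U_k)y^k&=[(1-\alpha)D+\alpha L_k]z^k+\alpha W_kx^m+\alpha b,\\
x^{m+1}&=\textstyle\sum_kE_ky^k .
\end{aligned}\tag{4}
$$

The first two equations give $(D-\alpha L_k)(z^k-x^m)=\alpha(b-Ax^m)$ and $(D-\alpha U_k)(y^k-x^m)=(2-\alpha)D(z^k-x^m)$. Hence (4) is (3) with

$$
\gamma=\alpha,\qquad\omega=\alpha(2-\alpha). \tag{5}
$$

Our counterexamples will be *block decompositions*. These are given by possibly overlapping sets $S_k$ which cover $\{1,\dots,n\}$. The matrices $L_k$ and $U_k$ retain the entries $b_{ij}$ with $i,j\in S_k$ that lie below and above the diagonal, respectively, and the diagonal of $E_k$ is positive exactly on $S_k$. Such multisplittings satisfy (2).

## 3. A PLANAR RECURSION AND AUXILIARY RESULTS

Throughout this section $0<\nu<1$, $\gamma>0$, and $q:=\gamma\nu<1$. The closed unit disc is denoted by $\mathbb D$. The letter $C$ stands for a nonempty compact convex subset of $\mathbb C$, and sums of sets are Minkowski sums.

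Fix a complex number $\tau\ne0$. For $c\in C$ put

$$
F(C,c)=\nu\operatorname{conv}\Bigl(\{c/\tau\}\cup\bigl(\gamma C+(1-\gamma)c/\tau\bigr)\Bigr).
$$

In the application, $C$ contains the values which the processors compute for one component, and $c$ is their weighted mean.

A *chain from $C$* is a sequence $C_1=C$, $C_{j+1}=F(C_j,c_j)$ with arbitrary $c_j\in C_j$. Let $\Phi(C)\in[0,\infty]$ be the supremum of $|z|$ over all points of all sets in all chains from $C$. This imitates the extremal norm construction of Rota and Strang [11]. Define

$$
\Sigma=\Sigma(\nu,\gamma)=\{\tau\ne0:\ \Phi(\mathbb D)=\infty\}.
$$

**LEMMA 3.1.**

(a) *$\Phi(F(C,c))\le\Phi(C)$ for $c\in C$.*

(b) *$\Phi(\{0\})=0$, and $\Phi(aC)=|a|\Phi(C)$ for $a\ne0$.*

(c) *$C''\subseteq C+C'$ implies $\Phi(C'')\le\Phi(C)+\Phi(C')$. In particular, $\Phi$ is monotone.*

(d) *$\Sigma(\nu,\gamma')\subseteq\Sigma(\nu,\gamma)$ for $0<\gamma'\le\gamma$.*

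*Proof.* Parts (a) and (b) follow from the definition. For (c), write a given $c''\in C''$ as $c+c'$ with $c\in C$, $c'\in C'$. Then $F(C'',c'')\subseteq F(C,c)+F(C',c')$, and the argument can be repeated along any chain. For (d), observe that $\gamma'z+(1-\gamma')c/\tau$ is a convex combination of $c/\tau$ and $\gamma z+(1-\gamma)c/\tau$. Thus $F(C,c)$ increases with $\gamma$ as well as with $C$. ∎

The next two lemmas show that $\Sigma$ describes the possible eigenvalues of $T$.

**LEMMA 3.2.** *For any compatible multisplitting of a matrix with $\rho<\nu$, every nonzero eigenvalue of $T$ lies in $\Sigma$.*

*Proof.* After multiplication by $D^{-1}$ we may assume $D=I$. For a vector $x$ put

$$
s^k=x-(I-\gamma L_k)^{-1}Ax,\qquad t^k=x-(I-\gamma U_k)^{-1}(x-s^k).
$$

Then $Tx=\sum_kE_kt^k$ and

$$
\begin{aligned}
s^k&=L_k\bigl(\gamma s^k+(1-\gamma)x\bigr)+(U_k+W_k)x,\\
t^k&=L_k\bigl(\gamma s^k+(1-\gamma)x\bigr)+U_k\bigl(\gamma t^k+(1-\gamma)x\bigr)+W_kx .
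\end{aligned}\tag{6}
$$

Suppose that $Tx=\tau x$ with $0\ne\tau\notin\Sigma$. Let $C_i=\operatorname{conv}\{s^k_i,t^k_i:1\le k\le K\}$. Then $\tau x_i\in C_i$, and the numbers $\varphi_i=\Phi(C_i)$ are finite.

By (2), the $(i,j)$ entries of $L_k,U_k,W_k$ are multiples of $b_{ij}$ by nonnegative factors with sum $1$. Therefore (6) gives

$$
C_i\subseteq\sum_j\frac{b_{ij}}{\nu}F(C_j,\tau x_j).
$$

Lemma 3.1 yields $0\le\varphi\le(J/\nu)\varphi$. Since $(J/\nu)^m\to0$, we get $\varphi=0$. Thus every $C_i$ equals $\{0\}$, and $x=0$. ∎

Call a number *attainable* if it is an eigenvalue of $T$ for some real M-matrix with $\rho<\nu$ and some block decomposition in which all $U_k$ vanish. Such an example can be enlarged to one with $\rho=\nu$ without losing the eigenvalue: take the direct sum with $\begin{pmatrix}1&-\nu\\-\nu&1\end{pmatrix}$ and add two singleton blocks.

**LEMMA 3.3.** *Every $\tau\in\Sigma$ has a neighborhood in which the attainable numbers are dense.*

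*Proof.* For $\tau=1$ we have $F(C,c)=\nu c+q(C-c)$. Along a chain the diameters then decrease by the factor $q$, and all chains from $\mathbb D$ are uniformly bounded. So $1\notin\Sigma$.

Let $\tau\in\Sigma$. Since $\tau\ne1$, the set $\Lambda=F(\{1\},1)$ is a nondegenerate segment, and a translate of $\Lambda+i\Lambda$ contains a disc about $0$. By Lemma 3.1 this forces $\Phi(\{1\})=\infty$. Hence there are a chain from $\{1\}$, an index $N$, and a point $c_N\in C_N$ such that $f:=\nu c_N/\tau$ satisfies $|f|>1$.

We can write $C_j=\operatorname{conv}\{p_{j1},\dots,p_{jj}\}$, where $p_{11}=1$ and

$$
\begin{gathered}
c_j=\sum_{k\le j}e_{jk}p_{jk},\qquad p_{j+1,j+1}=\nu c_j/\tau,\\
p_{j+1,k}=\nu\bigl(\gamma p_{jk}+(1-\gamma)c_j/\tau\bigr)\quad(k\le j),
\end{gathered}\tag{7}
$$

with weights $e_{jk}\ge0$, $\sum_ke_{jk}=1$. After a small perturbation all weights are positive, and still $|f|>1$.

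Now fix the weights and let $\tau$ vary in (7). Then $f$ is a nonzero polynomial in $1/\tau$ without constant term, so it is an open mapping. Near the original $\tau$, the points where $|f|>1$ and $\eta=f/|f|$ is a root of unity are therefore dense. We show that any such point, again called $\tau$, is attainable.

Choose $\ell\ge2$ with $\eta^\ell=1$. Use the indices $(g,j)$, $0\le g<\ell$, $1\le j\le N$, in lexicographic order. Let the only nonzero entries of $B$ be

- $\nu$ in row $(g,j+1)$ and column $(g,j)$, for $j<N$;
- $\nu/|f|$ in row $(g,1)$ and column $(g-1\bmod\ell,\,N)$.

Then $\rho(B)=\nu|f|^{-1/N}<\nu$, so $A=I-B$ is an M-matrix. Take the blocks $S_{gk}=\{(g,j):j\ge k\}$, and give $S_{gk}$ the weight $e_{jk}$ at $(g,j)$. The single entry of $B$ above the diagonal lies in no block, so all upper triangular parts vanish.

Put $x_{(g,j)}=\eta^gc_j/\tau$. This vector is nonzero because $c_1=1$. From (7) and the definition of $f$ we get $(Bx)_{(g,k)}=\eta^gp_{kk}$. By (6), (7), and induction on $j\ge k$, the vector $t$ belonging to $S_{gk}$ has the component $\eta^gp_{jk}$ at $(g,j)$. Consequently $(Tx)_{(g,j)}=\eta^gc_j$, that is, $Tx=\tau x$. ∎

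Some points of $\Sigma$ can be written down directly.

**LEMMA 3.4.** *If $0<|\beta|<\nu$, then every nonzero number among*

$$
\tau_m(\beta)=1-(1-\beta)\sum_{j=0}^m(\gamma\beta)^j,\qquad m=0,1,\dots,
$$

*belongs to $\Sigma$.*

*Proof.* We have $\tau_0=\beta$ and $\tau_{j+1}=\beta(\gamma\tau_j+1-\gamma)$. For $\tau=\tau_m$ and $C=\operatorname{conv}\{\tau_0,\dots,\tau_m\}$ this gives $F(C,\tau)\supseteq(\nu/\beta)C$. Hence $\Phi(C)\ge(\nu/|\beta|)\Phi(C)>0$, so $\Phi(C)=\infty$. ∎

Our enclosure of $\Sigma$ rests on the following inequality.

**LEMMA 3.5.** *Let $1<r\le2$ and $2r/(2r+1)\le q<1$. Let $\kappa\in\mathbb C$ and $\mu=|\kappa|$ satisfy*

$$
\mu^2-1\le(r-1)(1+\operatorname{Re}\kappa). \tag{8}
$$

*Suppose that $t,u\in\mathbb D$ have a representation*

$$
\begin{gathered}
t=v+st',\qquad u=v+su',\qquad 0\le s\le1,\qquad |v|\le(1-s)\mu,\\
t',u'\in\mathbb D,\qquad\min\{|t'|,|u'|\}\le\mu/r^2 .
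\end{gathered}\tag{9}
$$

*Then $|qt-(1-q)\kappa u|\le1$.*

*Proof.* The assertion is trivial for $\mu\le1$. Let $\mu>1$, so that $h=1+\operatorname{Re}\kappa>0$. Decreasing $r$ until (8) becomes an equality preserves all hypotheses. We then have

$$
\mu^2=1+(r-1)h,\quad(\operatorname{Im}\kappa)^2=h(r+1-h),\quad r^2-\mu^2=(r-1)(r+1-h). \tag{10}
$$

In particular, $h\le r+1$ and $\mu\le r$. The right side of the identity

$$
\frac{1-|qt-(1-q)\kappa u|^2}{1-q}=\frac{q}{1-q}(1-|t|^2)+1-|\kappa u|^2+q|t+\kappa u|^2 \tag{11}
$$

is nondecreasing in $q$. We may thus assume $q=2r/(2r+1)$, and we must show that

$$
|2rt-\kappa u|\le\lambda:=2r+1 .
$$

*Case 1: $|u'|\le\mu/r^2$.* For every $\zeta\in\mathbb C$,

$$
2rt-\kappa u=(2r-\zeta)t+(\zeta-\kappa)v+s(\zeta t'-\kappa u').
$$

It is therefore enough to find $\zeta$ with

$$
|2r-\zeta|+|\zeta|+\mu^2/r^2\le\lambda,\qquad |2r-\zeta|+\mu|\zeta-\kappa|\le\lambda. \tag{12}
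$$

Suppose first that $\mu^2+1\ge r^2$, and take $\zeta=\sqrt{\mu^2+1}\in[r,2r]$. The first inequality in (12) is clear. By (10) we have $h\ge(\zeta^2-2)/(\zeta-1)$, whence

$$
|\zeta-\kappa|^2=2\zeta^2+2\zeta-1-2\zeta h\le\frac{\zeta+1}{\zeta-1}.
$$

Since $\mu^2=\zeta^2-1$, this gives $\mu|\zeta-\kappa|\le\zeta+1$, which is the second inequality.

Suppose next that $\mu^2+1<r^2$, and take

$$
\theta=\frac{2r(\lambda-h)}{\lambda^2}\in(0,1),\qquad\zeta=2r-\theta(2r-\kappa)=X+iY .
$$

Here $2r-X=\theta(\lambda-h)>0$, $X=2rh(2\lambda-h)/\lambda^2>0$, and $Y=\theta\operatorname{Im}\kappa$. Hence

$$
|2r-\zeta|+|\zeta|-2r\le\frac{Y^2}{2(2r-X)}+\frac{Y^2}{2X}=\frac{r(r+1-h)}{2\lambda-h}.
$$

Moreover,

$$
(r-1)(2\lambda-h)=(r-1)(4r+2)-(\mu^2-1)>3r^2-2r\ge r^3 .
$$

The preceding fraction is thus at most $(r-1)(r+1-h)/r^2=1-\mu^2/r^2$. This proves the first inequality in (12).

For the second, put $d=3r+1$ and $Q=|2r-\kappa|^2=\lambda^2-dh$. The positive numbers $d(\lambda+2rh)$ and $2rQ$ have the sum $\lambda(4r^2+5r+1)\le4d\lambda$, so their product is at most $4d^2\lambda^2$. As $1-\theta=(\lambda+2rh)/\lambda^2$, it follows that $(1-\theta)Q\le2d/r\le d/(r-1)$. Therefore

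$$
\begin{aligned}
\bigl(|2r-\zeta|+\mu|\zeta-\kappa|\bigr)^2&=Q\bigl(\theta+(1-\theta)\mu\bigr)^2\le Q\bigl(\theta+(1-\theta)\mu^2\bigr)\\
&=Q+(1-\theta)(r-1)hQ\le Q+dh=\lambda^2 .
\end{aligned}
$$

*Case 2: $|t'|\le\mu/r^2$.* We may assume $2r|t|+\mu|u|>\lambda$, so that $|u|>1/r$ and $2r|t|>\lambda-\mu$. We show that the right side of (11) is nonnegative. Put

$$
y=\sqrt{h/(r+1)}\in(0,1],\qquad\varepsilon=\frac{1-|t|}{\mu-1}\ge0 .
$$

By (10), $\mu^2=1+(r^2-1)y^2\ge r^2y^2$ and $|1+\kappa|=(r+1)y$.

From (9) we have $|t|\le\mu-s\mu(1-r^{-2})$ and $|t-u|\le s(1+\mu/r^2)$. Eliminating $s$ gives

$$
|t-u|\le(1+\varepsilon)\,\frac{y^2(r^2+\mu)}{\mu^2+\mu}\le(1+\varepsilon)y .
$$

The last step holds because

$$
\mu^2+\mu-y(r^2+\mu)=(1-y)\bigl(\mu+1-(r^2-1)y\bigr)
$$

and $\mu+1\ge(r+1)y\ge(r^2-1)y$.

Let $Z=(r+1)|u|-1>0$ and $R=r^2|u|^2-1>0$, and write $a_+=\max\{a,0\}$. Then

$$
\begin{gathered}
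|t+\kappa u|\ge\bigl(|1+\kappa||u|-|t-u|\bigr)_+\ge y(Z-\varepsilon)_+,\\
|\kappa u|^2-1=(1-y^2)(|u|^2-1)+y^2R\le y^2R .
\end{gathered}
$$

Also $2r(1+|t|)>4r+1-\mu\ge2(\mu+1)$, and so $2r(1-|t|^2)\ge2\varepsilon(r^2-1)y^2$. The right side of (11) is consequently at least

$$
y^2\bigl[2\varepsilon(r^2-1)-R+q(Z-\varepsilon)_+^2\bigr]. \tag{13}
$$

The Cauchy–Schwarz inequality and $r\le2$ yield

$$
R+1=\frac{r^2(Z+1)^2}{(r+1)^2}\le\frac{r^2(1+1/q)}{(r+1)^2}(qZ^2+1)=\frac{r(4r+1)}{2(r+1)^2}(qZ^2+1)\le qZ^2+1 .
$$

Hence $q(Z-\varepsilon)_+^2\ge R(1-\varepsilon/Z)_+^2\ge R(1-2\varepsilon/Z)$, and (13) is at least $2\varepsilon y^2(r^2-1-R/Z)$. Finally, $R-(r^2-1)Z$ is a convex function of $|u|$ which is nonpositive at $|u|=1/r$ and at $|u|=1$. So (13) is nonnegative. ∎

We now put

$$
r=r(\nu,\gamma)=\max\left\{\nu,\ \frac{(\gamma-1)\nu}{1-\gamma\nu}\right\},
$$

so that $\omega_0(\nu,\gamma)=2/(1+r)$. The conditions $r\le1$, $r\le2$, and $\nu r\le1$ are equivalent to

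$$
\gamma\le\frac{1+\nu}{2\nu},\qquad\gamma\le\frac{2+\nu}{3\nu},\qquad\gamma\le\frac{1+\nu^2}{\nu+\nu^2}, \tag{14}
$$

respectively.

**LEMMA 3.6.** *If $\gamma\le\gamma_0(\nu)$, then $\Sigma$ is contained in the open disc which has the real interval $(-r,1)$ as a diameter.*

*Proof.* Let $\tau$ lie outside this disc.

If $r\le1$, then $|\tau|\ge r$. Since $\nu\le r$ and $|1-\gamma|\nu\le(1-q)r$, the map $F$ takes subsets of $\mathbb D$ to subsets of $\mathbb D$. Thus $\tau\notin\Sigma$.

Let $r>1$. By (14) and the definition of $\gamma_0$ we have $1<\gamma\le2$, $r\le2$, and $\nu r\le1$. Furthermore $(\gamma-1)\nu=(1-q)r$, so $q/(1-q)=r\gamma/(\gamma-1)\ge2r$. The assumption on $\tau$ reads $|\tau|^2+(r-1)\operatorname{Re}\tau\ge r$, which is (8) for $\kappa=r/\tau$. Hence Lemma 3.5 applies.

Call a compact set $G\subseteq\mathbb D$ *admissible* if every pair $t,u\in G$ has a representation (9). The disc $(\mu/r^2)\mathbb D$ is admissible, with $s=1$ and $v=0$. If $G$ is admissible and $c\in\operatorname{conv}G$, then

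$$
F(\operatorname{conv}G,c)=\operatorname{conv}G',\qquad G'=\{\nu c/\tau\}\cup\bigl(qG-(1-q)\kappa c\bigr).
$$

We claim that $G'$ is admissible. First, $|\nu c/\tau|\le\nu\mu/r\le\mu/r^2\le1$. Every other point of $G'$ is a convex combination of points $qt-(1-q)\kappa u$ with $t,u\in G$, and so lies in $\mathbb D$ by Lemma 3.5.

A pair containing $\nu c/\tau$ satisfies (9) with $s=1$ and $v=0$. Any other pair is the image of a pair in $G$. It satisfies (9) with $s$ replaced by $qs$ and $v$ by $qv-(1-q)\kappa c$, since

$$
|qv-(1-q)\kappa c|\le q(1-s)\mu+(1-q)\mu=(1-qs)\mu .
$$

This proves the claim. All chains from $(\mu/r^2)\mathbb D$ therefore stay in $\mathbb D$, and $\tau\notin\Sigma$. ∎

## 4. CONVERGENCE AND DIVERGENCE RESULTS

We begin with a criterion in which neither the dimension nor the number of processors appears.

**THEOREM 4.1.** *Let $0<\nu<1$, $0<\gamma<1/\nu$, and $0<\omega<2$. The following are equivalent:*

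(i) *The method (3) converges for every compatible multisplitting of every H-matrix with $\rho<\nu$.*

(ii) *The method (3) converges for every block decomposition of every real M-matrix with $\rho<\nu$.*

(iii) *$|1-\omega+\omega\tau|<1$ for all $\tau\in\Sigma(\nu,\gamma)$.*

*Proof.* Clearly (i) implies (ii). If (iii) fails at $\tau\in\Sigma$, then each neighborhood of $\tau$ contains a nonempty open set on which $|1-\omega+\omega z|>1$. By Lemma 3.3 some attainable number satisfies this inequality, so (ii) fails. Finally, (iii) implies (i) by Lemma 3.2; the eigenvalue $0$ of $T$ is harmless because $|1-\omega|<1$. ∎

Our main result makes this criterion explicit.

**THEOREM 4.2.**

(a) *Let $A$ be an H-matrix with a compatible multisplitting. Then (3) converges whenever $\gamma$ and $\omega$ satisfy (1).*

(b) *Let $0<\nu<1$, $0<\gamma<1/\nu$, and $\omega>\omega_0(\nu,\gamma)$. Then (3) diverges for some real M-matrix with $\rho=\nu$ and some block decomposition with all $U_k=0$.*

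*Proof.* (a) By continuity there is $\nu\in(\rho,1)$ with $\gamma<\gamma_0(\nu)$ and $\omega<2/(1+r)$, where $r=r(\nu,\gamma)$. By Lemmas 3.2 and 3.6, the eigenvalues of $T$ lie in the open disc with diameter $(-r,1)$. Those of $H$ then lie in the open disc with diameter $(1-\omega(1+r),1)$, which is contained in the open unit disc.

(b) In Lemma 3.4 we have $\tau_0(\beta)=\beta$ and $\tau_m(\beta)\to-(\gamma-1)\beta/(1-\gamma\beta)$ as $m\to\infty$. Letting $\beta\to-\nu$ in the first expression or $\beta\to\nu$ in the second, we see that $-r(\nu,\gamma)$ lies in the closure of $\Sigma$. By Lemma 3.3 it is a limit of attainable numbers. Since $|1-\omega-\omega r|>1$, some attainable number gives divergence. The example can be enlarged so that $\rho=\nu$. ∎

For $\gamma\le2/(1+\rho)$ we have $\omega_0=2/(1+\rho)$. Part (a) therefore contains Theorems 4.1 and 4.2 of [4] and the domain of [12] (the value $\gamma=0$ amounts to $L_k=U_k=0$). Part (b) shows that for the two one-parameter methods of those theorems the bound $2/(1+\rho)$ cannot be raised.

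The part $\gamma<(1+\rho)/(2\rho)$ of the domain (1), where $r<1$, is also within reach of ordinary weighted maximum norm estimates, such as those used by Hu [8] for a single splitting. For larger $\gamma$ the matrix $T$ can have eigenvalues outside the unit disc, so a bound on $\rho(T)$ no longer suffices. This is where Lemma 3.5 is needed.

Part (a) also allows each sweep of each processor its own inner parameter in $[0,\gamma]$. One multiplies $L_k$ and $U_k$ by the corresponding factors in $[0,1]$ and moves the remainders into $W_k$, which preserves (2).

We next show that the restriction on $\gamma$ is sharp to first order as $\rho\to1$.

**THEOREM 4.3.** *For every $\delta>0$ there is $\nu_\delta<1$ with the following property. If $\nu_\delta<\nu<1$ and*

$$
1+(1+\delta)\bigl(\gamma_0(\nu)-1\bigr)\le\gamma<1/\nu,
$$

*then there are a real M-matrix with $\rho=\nu$ and a block decomposition with all $U_k=0$ for which (3) diverges for every $\omega>0$.*

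*Proof.* By Lemma 3.3 it suffices to find $\tau\in\Sigma(\nu,\gamma)$ with $\operatorname{Re}\tau>1$.

Fix $r>1$ with $2r/(1+r)\le1+\delta$. The function $2e^{-s}-e^{-(1+r)s}$ has value $1$ and derivative $r-1>0$ at $s=0$. Fix $s>0$ at which it exceeds $1$, and put

$$
\tau=(1+10N^{-2})e^{i\pi/N},\quad\kappa=r/\tau,\quad a=2e^{-s}-e^{-(1+\kappa)s},\quad w=a/|\tau|^N .
$$

For a sufficiently large integer $N$, which we now fix, $\operatorname{Re}\tau>1$ and $|w|>1$.

For $\nu\ge1/2$ let $\gamma'=(r+\nu)/((1+r)\nu)$. Then

$$
\gamma'-1=\frac{r(1+\nu)}{1+r}\bigl(\gamma_0(\nu)-1\bigr)\le\gamma-1 .
$$

By Lemma 3.1(d) it is enough to show that $\tau\in\Sigma(\nu,\gamma')$ for $\nu$ near $1$. With $q=\gamma'\nu$ we have $q\to1$ as $\nu\to1$, and for the parameter $\gamma'$ the set $F(C,c)$ is the convex hull of $\nu c/\tau$ and $qC-(1-q)\kappa c$.

Let $P=q-(1-q)\kappa$. Start a chain from $[-1,1]$ and choose successively $c=-1,-P,-P^2,\dots$. After $j$ steps the set contains $-P^j$ and $2q^j-P^j$. For $j=\lfloor s/(1-q)\rfloor$ the latter point, call it $a_\nu$, tends to $a$ as $\nu\to1$.

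Perform $N$ more steps, with $c=(\nu/\tau)^la_\nu$ for $l=0,\dots,N-1$. The resulting set $C$ contains $(\nu/\tau)^Na_\nu$, which tends to $-w$. It also contains the image of $a_\nu$ under the $N$ maps $z\mapsto qz-(1-q)\kappa c$, which tends to $a$. As $w$ lies between $0$ and $a$, convexity gives

$$
w[-1,1]\subseteq C+\varepsilon_\nu\mathbb D,\qquad\varepsilon_\nu\to0 .
$$

If $\tau\notin\Sigma(\nu,\gamma')$, then $\varphi=\Phi([-1,1])$ is positive and finite. Since $\mathbb D\subseteq[-1,1]+i[-1,1]$, Lemma 3.1 yields $|w|\varphi\le\varphi+2\varepsilon_\nu\varphi$. This is impossible for $\nu$ near $1$. ∎

The divergence in Theorem 4.3 is caused by the use of several splittings. If $K=1$ and $U_1=0$, then (6) shows that every eigenvalue of $T$ satisfies $|\tau|\le\rho\max\{1,|\gamma\tau+1-\gamma|\}$. For $1\le\gamma<1/\rho$ this forces $\operatorname{Re}\tau<1$, so all small $\omega>0$ give convergence.

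We turn to the symmetric method. Let $\rho_*=0.5436\ldots$ be the real root of $\rho^3+\rho^2+\rho=1$.

**THEOREM 4.4.**

(a) *Let $A$ be an H-matrix with a compatible multisplitting. Then (4) converges for*

$$
0<\alpha<\min\{\hat\alpha(\rho),\gamma_0(\rho)\}.
$$

*If $\rho\le2/5$ or $\rho\ge\rho_*$, this is the whole interval $(0,\hat\alpha(\rho))$, and no larger bound depending only on $\rho$ is valid.*

(b) *Let $\sqrt{61}/16<\nu\le1/2$ and $\sqrt{61}/(8\nu)<\alpha<2=\hat\alpha(\nu)$. Then (4) diverges for some block decomposition of some real M-matrix with $\rho=\nu$.*

*Proof.* (a) We apply Theorem 4.2(a) with the parameters (5). We always have $\alpha(2-\alpha)\le1<2/(1+\rho)$. Moreover,

$$
\alpha(2-\alpha)<\frac{2(1-\alpha\rho)}{1-\rho}\iff(2-\alpha)^2>(2\rho-1)\alpha^2, \tag{15}
$$

and for $0<\alpha<2$ this means $\alpha<\hat\alpha(\rho)$. Convergence follows.

For $\rho\le2/5$ we have $\gamma_0(\rho)\ge2=\hat\alpha(\rho)$. The bound cannot be increased, since $H=I$ for $\alpha=2$.

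For $\rho>1/2$ write $\hat\alpha(\rho)=1+\sigma$ with $0<\sigma<1$. Then

$$
\rho=\frac{1+\sigma^2}{(1+\sigma)^2},\qquad\hat\alpha\rho<1,\qquad r(\rho,\hat\alpha)=\frac{1+\sigma^2}{1-\sigma^2}.
$$

By (14), $\hat\alpha\le\gamma_0(\rho)$ holds if and only if $\rho\,r(\rho,\hat\alpha)\le1$. This simplifies to $\sigma+\sigma^2+\sigma^3\le1$, that is, $\sigma\le\rho_*$. Now $\rho$ decreases as $\sigma$ increases, and $\sigma=\rho_*$ gives $\rho=\rho_*$. So the condition is $\rho\ge\rho_*$. For $\alpha$ slightly larger than $\hat\alpha$ we still have $\alpha\rho<1$, while the inequalities (15) are strictly reversed. Theorem 4.2(b) then supplies a divergent example.

(b) Let $w=(6+5i)/8$, $\gamma=\alpha$, and $\beta=w/\alpha$. Then $|\beta|<\nu$, $\gamma\nu<1$, and

$$
1-\tau_7(\beta)=(1-w/\alpha)(1+w)(1+w^2)(1+w^4).
$$

This is a positive multiple of

$$
(\alpha-w)(14+5i)(5+4i)(617+1320i)=(\alpha-w)(-76070+115977i).
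$$

The real part of the last number is $-76070(\alpha-\tfrac34)+\tfrac58\cdot115977$, which is negative because $\alpha>7/4$. By Lemmas 3.4 and 3.3 there is an attainable number with real part greater than $1$. Since $\omega=\alpha(2-\alpha)>0$, the corresponding method diverges, and the example can be enlarged so that $\rho=\nu$. ∎

The interval in part (a) is larger than $(0,2/(1+\rho))$ for every $0<\rho<1$, since both $\hat\alpha$ and $\gamma_0$ exceed $2/(1+\rho)$. For example, the bound rises from $10/7$ to the optimal value $2$ at $\rho=2/5$, and from $9/7$ to the optimal value $3/2$ at $\rho=5/9$.

Ordinary SSOR is the case $K=1$, $W_1=0$ of (4) with triangular $L_1$ and $U_1$. Thus the theorem of Neumaier and Varga [9] holds for all compatible multisplittings when $\rho\notin(2/5,\rho_*)$. By part (b) it fails for them when $0.489\le\rho\le1/2$. For $2/5<\rho<\rho_*$ we have proved convergence for $0<\alpha<\gamma_0(\rho)$, where $\gamma_0(\rho)>1.54$, together with the criterion of Theorem 4.1. Finding the optimal bound in closed form in this range remains open.
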